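\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm,enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{result}{Result}[section]
\newtheorem{lemma}[result]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cG}{\mathcal G}
\newcommand{\ba}{\bm a}
\newcommand{\be}{\bm e}
\newcommand{\bg}{\bm g}
\newcommand{\bh}{\bm h}
\newcommand{\bp}{\bm p}
\newcommand{\bs}{\bm s}
\newcommand{\bu}{\bm u}
\newcommand{\bw}{\bm w}
\newcommand{\bx}{\bm x}
\newcommand{\bz}{\bm z}
\newcommand{\bA}{\bm A}
\newcommand{\bI}{\bm I}
\newcommand{\bmu}{\bm\mu}
\newcommand{\bxi}{\bm\xi}
\newcommand{\bzeta}{\bm\zeta}
\newcommand{\btheta}{\bm\theta}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\toP}{\xrightarrow{\ \mathrm P\ }}
\DeclareMathOperator*{\argmin}{arg\,min}
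\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{Exact Asymptotics of Superstatistical Classification:\\ a Short Proof from the Fixed Point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the high-dimensional asymptotics that Adomaityte, Sicuro and Vivo derived by the replica method for the linear classification of two Gaussian clouds with random variance. The loss is any strictly convex function, the regularisation is convex and may be absent, and the law of the variance is arbitrary. Like the original statement, ours presupposes a solution of the state evolution equations, in which we correct the equation for the bias. Test functions are pseudo-Lipschitz, with each training score measured on the scale of its own sample. After a Gaussian comparison, the result comes down to one convexity inequality and the equality case of Cauchy--Schwarz. No scalar min-max problem and no iterative algorithm has to be analysed.
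\end{abstract}

\section{Introduction}

When the number $n$ of samples is proportional to their dimension $d$, a linear classifier trained by convex risk minimisation is often described by a few order parameters. Adomaityte, Sicuro and Vivo \cite{ASV} found such a description for \emph{superstatistical} mixtures, in which every sample is Gaussian with its own random variance $\Delta\sim\varrho$. The family includes clouds with power-law tails and no covariance. Their main result \cite[Result 2.1]{ASV} says that the learned weights and the training scores behave like two explicit proximal transforms of Gaussian noise. It is derived by the replica method, and approximate message passing is indicated as a route to a proof.

This paper proves the result by verification. A solution of the fixed-point equations provides a candidate minimiser. The tangent inequalities of the loss and of the regularisation at this candidate add up to a lower bound on the excess risk made of four non-negative terms, Eq.~\eqref{eq:key}. They can all be small only near the candidate.

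\paragraph{Motivation and related works}
We know of no earlier proof for general $\varrho$; the sequel \cite{ADLS} also relies on replicas. El Karoui \cite{ElK} treated ridge-regularised regression on elliptical data by leave-one-out, under moment conditions. For finitely many Gaussian clouds, Loureiro et al.\ \cite{LSG} proved the corresponding formulas, assuming coercivity and a unique fixed point. Their proof designs a message-passing iteration, invokes its state evolution theorem, and shows that it converges to the estimator. The recent interpolation of Bosch \cite{Bosch} gives rates for smooth, separable, strongly convex--concave problems.

The closest method is the convex Gaussian min-max theorem of Stojnic \cite{Sto} and Thrampoulidis, Oymak and Hassibi \cite{TOH}, which rests on Gordon's inequality \cite{Gor85,Gor88}. It was applied to two Gaussian clouds with ridge regularisation in \cite{Mig}. In its standard use \cite{TAH}, one confines the primal and dual variables to compact sets, reduces an auxiliary problem to a scalar min-max problem, passes to the limit in that problem, and needs the limit to have a unique minimiser. General test functions call for a further stability analysis of the auxiliary problem. This was carried out for the Lasso in \cite{MM,CMW}, and it appears as a hypothesis in the recent matrix extension \cite[Theorem 2]{GMH}.

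We borrow three ideas from this literature. Lemma~\ref{lem:mesh} is Gordon's escape through a mesh, together with the converse for convex sets that underlies \cite{Sto,TOH}; we include its proof, by Kahane's interpolation \cite{Kah}. Excluding the set where a test function is atypical, by comparing with the proximal vector, follows \cite{MM,CMW}. Finally, fixed-point equations are read as optimality conditions of convex problems in Hilbert space in \cite{MRSY,CMW,BK}, in order to prove that they have solutions. The constraint in \cite{BK} has the same form as our condition $\Gamma\le0$.

\paragraph{Our contributions}
\begin{itemize}[wide=1pt,noitemsep]
\item We prove the main result of \cite{ASV}, with a corrected bias equation, whenever the fixed-point equations have a solution. It holds for pseudo-Lipschitz test functions, in a variance-weighted norm in the case of the scores. We do not assume moments of $\varrho$, smoothness, growth bounds, strong convexity, a separable regularisation, coercivity, or uniqueness of the fixed point.
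\item We replace the scalar reduction, the passage to the limit, the uniqueness argument and the stability analysis by the single inequality \eqref{eq:key}. No dual variable has to be bounded, and the existence and boundedness of the estimator are conclusions.
\item We deduce the test error, and also the training loss and training error under an integrability and a continuity condition respectively. For the quadratic loss with ridge strength $\lambda$, we check that a fixed point exists for every $\varrho$ if the centroid overlaps converge and either $\lambda>0$ or $\lim n/d>1$.
\end{itemize}

\section{Main result}

For vectors of $\R^d$ and of $\R^n$ alike we write
\[
\ip{\ba}{\ba'}\coloneqq\tfrac1d\,\ba^\intercal\ba',\qquad \|\ba\|\coloneqq\ip{\ba}{\ba}^{1/2},
\]
and we keep $\|\cdot\|_2$ for the Euclidean norm. Limits are taken as $d\to\infty$ with $n/d\to\alpha\in(0,\infty)$. A sequence of functions $\phi$ is \emph{pseudo-Lipschitz} for a norm $N$ if
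\[
|\phi(\ba)-\phi(\ba')|\le L\big(1+N(\ba)+N(\ba')\big)^{L}N(\ba-\ba')
\]
for some $L$ that does not depend on $d$.

\paragraph{Dataset construction}
The samples are independent and have the form
\begin{equation}
\bx^\nu=\bmu_{y^\nu}+\sqrt{\Delta_\nu}\,\ba^\nu,\qquad \nu\in[n].
\end{equation}
The label $y^\nu$ equals $\pm1$ with probability $\rho_\pm>0$, the variance $\Delta_\nu$ has an arbitrary law $\varrho$ on $(0,\infty)$, and $\ba^\nu\sim\mathcal N(\bm0,\bI_d)$, the three being independent. The centroids are deterministic, with $\sup_d\|\bmu_\pm\|_2<\infty$.\footnote{Random centroids, independent of the other variables, are handled by conditioning. Since the results hold along every admissible deterministic sequence, it is then enough that $\|\bmu_\pm\|_2$ be bounded in probability and that the limits in Eq.~\eqref{eq:se} hold in probability.}

\paragraph{Learning task}
Let $\ell_\pm\colon\R\to\R$ be strictly convex, let $r=r_d\colon\R^d\to\R$ be convex, and let $\lambda\ge0$. The estimator $(\bw^\star,b^\star)$ is any minimiser of
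\begin{equation}
\mathcal R(\bw,\beta)\coloneqq\sum_{\nu=1}^n\ell_{y^\nu}\Big(\frac{\bw^\intercal\bx^\nu}{\sqrt d}+\beta\Big)+\lambda r(\bw).
\end{equation}
Its training scores are $z^\star_\nu\coloneqq\bw^{\star\intercal}\bx^\nu/\sqrt d+b^\star$. We measure scores in the norm
\[
\|\bz\|_\Delta^2\coloneqq\frac1d\sum_{\nu=1}^n\frac{z_\nu^2}{1+\Delta_\nu}.
\]

\paragraph{State evolution equations}
Take independent $\zeta\sim\mathcal N(0,1)$, $\Delta\sim\varrho$ and $\bxi\sim\mathcal N(\bm0,\bI_d)$. Given real numbers $b,m_\pm,\hat m_\pm$ and positive numbers $q,v,\hat q,\hat v$, define
\begin{gather}
\omega_\pm\coloneqq m_\pm+b+\sqrt{q\Delta}\,\zeta,\qquad
h_\pm\coloneqq\argmin_{x\in\R}\Big[\frac{(x-\omega_\pm)^2}{2v\Delta}+\ell_\pm(x)\Big],\qquad
f_\pm\coloneqq\frac{h_\pm-\omega_\pm}{v\Delta},\label{eq:h}\\
\bg\coloneqq\argmin_{\bw\in\R^d}\Big[\frac{\hat v}{2}\|\bw\|_2^2-\sqrt d\sum_{k=\pm}\hat m_k\bmu_k^\intercal\bw-\sqrt{\hat q}\,\bxi^\intercal\bw+\lambda r(\bw)\Big].\label{eq:g}
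\end{gather}
We call these numbers a \emph{fixed point} if, with absolutely convergent expectations,
\begin{equation}\label{eq:se}
\begin{cases}
m_\pm=\lim_d\E_{\bxi}[\bmu_\pm^\intercal\bg]/\sqrt d,\\
q=\lim_d\E_{\bxi}\|\bg\|^2,\\
v=\hat q^{-1/2}\lim_d\E_{\bxi}\ip{\bxi}{\bg},
\end{cases}
\quad
\begin{cases}
\hat m_\pm=\alpha\rho_\pm\E_{\Delta,\zeta}[f_\pm],\\
\hat q=\alpha\E_{\pm,\Delta,\zeta}[\Delta f_\pm^2],\\
\hat v=-\alpha q^{-1/2}\E_{\pm,\Delta,\zeta}[\sqrt\Delta f_\pm\zeta],
\end{cases}
\quad \hat m_++\hat m_-=0.
\end{equation}
Here $\E_\pm$ averages over the label with weights $\rho_\pm$. Let $\bzeta\sim\mathcal N(\bm0,\bI_n)$ be independent of everything else. We write $h_\nu$ and $f_\nu$ for the quantities in Eq.~\eqref{eq:h} evaluated at $(y^\nu,\Delta_\nu,\zeta_\nu)$, and $\bh\coloneqq(h_\nu)_{\nu\in[n]}$.

\begin{result}\label{res:main}
In the setting above, suppose that Eqs.~\eqref{eq:se} have a fixed point. Then $\mathcal R$ has a minimiser with probability tending to one. Let $\phi_1\colon\R^d\to\R$ be pseudo-Lipschitz for $\|\cdot\|$, and let $\phi_2\colon\R^n\to\R$, which may depend on the labels and variances, be pseudo-Lipschitz for $\|\cdot\|_\Delta$. For any choice of minimiser,
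\begin{equation}
\phi_1(\bw^\star)-\E_{\bxi}[\phi_1(\bg)]\toP0,\qquad
\phi_2(\bz^\star)-\E_{\bzeta}[\phi_2(\bh)]\toP0,\qquad
b^\star\toP b.
\end{equation}
\end{result}

The proof is in Appendices~\ref{app:geo}--\ref{app:end}. The statement in \cite{ASV} is informal in three respects, which we have settled as follows.

\emph{The fixed point.} Its existence is presupposed in \cite{ASV}, and some such hypothesis is needed, since the unregularised logistic risk has no minimiser on separable data. Positivity is no restriction. The formulas make sense only for $q,v,\hat q>0$, and then $\hat v>0$ because $f_\pm$ is a non-increasing, non-constant function of $\zeta$. For losses bounded below, the expectations converge for every $\varrho$ (Appendix~\ref{app:note}).

\emph{The bias.} We include $b^\star$ in $\bz^\star$, because $\bh$ contains $b$. Our last equation reads $\E[f_\pm]=0$, whereas \cite{ASV} prints $b=\E[h_\pm-m_\pm]$, that is, $\E[\Delta f_\pm]=0$. The two agree for constant $\Delta$ and for the quadratic loss. Ours is what one obtains by differentiating the free energy of \cite{ASV} in $b$. It is also forced. For the logistic loss, for instance, optimality of $b^\star$ gives $\sum_\nu\ell'_{y^\nu}(z^\star_\nu)=0$, so any limit law of the labelled scores must satisfy $\E[f_\pm]=-\E[\ell'_\pm(h_\pm)]=0$.

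\emph{The test functions.} No class is specified in \cite{ASV}. Ours is the usual one \cite{LSG} for $\phi_1$, and also for $\phi_2$ when $\Delta$ is bounded. For heavy tails, $\phi_2(\bh)$ itself need not concentrate without the weights. With the logistic loss and $\Prob(\Delta>t)\sim t^{-1/2}$, for example, the largest variance is of order $d^2$, and a single $\zeta_\nu$ moves $\|\bh\|$ by an amount of order $\sqrt d$.

The quantities of interest in classification follow.

\begin{result}\label{res:err}
Under the assumptions of Result~\ref{res:main}, the empirical law of $(y^\nu,z^\star_\nu)$ converges weakly, in probability, to the law of $(\pm1,h_\pm)$. For a measurable classifier $\varphi\colon\R\to\{-1,1\}$, the test error, training error and training loss converge in probability to
\begin{equation}
\epsilon_g=\E[\mathbb I(\varphi(\omega_\pm)\ne\pm1)],\qquad
\epsilon_t=\E[\mathbb I(\varphi(h_\pm)\ne\pm1)],\qquad
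\epsilon_\ell=\E[\ell_\pm(h_\pm)].
\end{equation}
For $\epsilon_t$ we require that $\varphi$ be almost surely continuous at $h_\pm$, and for $\epsilon_\ell$ that $\E|\ell_\pm(h_\pm)|<\infty$.
\end{result}

Both requirements are met if $\varphi=\mathrm{sign}$ and the losses are bounded below and differentiable at $0$.

\paragraph{Quadratic loss with ridge regularisation}
Let $\ell_\pm(x)=\frac12(x\mp1)^2$ and $r(\bw)=\frac12\|\bw\|_2^2$, and suppose that the overlaps $\bmu_k^\intercal\bmu_{k'}$ converge. If $\lambda>0$ or $\alpha>1$, a fixed point exists for every $\varrho$ (Appendix~\ref{app:ridge}). Both results then apply, including to clouds of infinite covariance.

\section{Conclusions and perspectives}

Given a fixed point, the replica description of superstatistical classification follows from a Gaussian comparison and first-order convexity. The tails of $\varrho$ cause no difficulty because, after division by $\sqrt\Delta$, the proximal $h_\pm$ is Lipschitz in $\zeta$ with a constant that does not involve $\Delta$. We have not addressed rates of convergence, the existence of fixed points for general losses, or unweighted test functions of the scores for general losses and unbounded variance of finite mean.

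\appendix
\section{Proof of the results}

We use the law of large numbers, Gaussian integration by parts, and the Poincar\'e inequality $\Var F\le\E\|\nabla F\|_2^2$ for a locally Lipschitz function $F$ of a standard Gaussian vector. We also use the following standard facts on a finite convex function $\psi$. The minimiser $x(\omega)$ of $\frac12\|x-\omega\|_2^2+\psi(x)$ satisfies $\omega-x(\omega)\in\partial\psi(x(\omega))$. Both $x(\omega)$ and $\omega-x(\omega)$ are $1$-Lipschitz, and the latter is the gradient of the minimum value.

\subsection{Geometric approach}\label{app:geo}

Realise $(y^\nu,\Delta_\nu,\zeta_\nu)_{\nu\ge1}$ as one i.i.d.\ sequence. We condition throughout on the labels and variances, and treat them as non-random. It suffices to prove the conditional statement for almost every realisation. By Fubini's theorem we may therefore assume that the strong law holds, almost surely in $\bzeta$, for the countably many averages used below. In particular, the empirical law of $(y^\nu,\Delta_\nu,h_\nu,f_\nu)$ converges weakly. Constants $C$ do not depend on $d$, and ``w.h.p.'' means with probability tending to one.

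Put $\sigma_\nu\coloneqq\sqrt{\Delta_\nu}$ and $M_k(\bw)\coloneqq\bmu_k^\intercal\bw/\sqrt d$, so that $|M_k(\bw)|\le C\|\bw\|$. A sample index in place of a label stands for the label of that sample, as in $\ell_\nu$, $m_\nu$, $M_\nu$. For a point $\bp=(\bw,\beta,\bs)\in\R^d\times\R\times\R^n$, with norm $\|\bp\|\coloneqq\|\bw\|+|\beta|+\|\bs\|$, let
\begin{equation}
z_\nu(\bp)\coloneqq\beta+M_\nu(\bw)+\sigma_\nu s_\nu,\qquad
\Psi(\bp)\coloneqq\frac1d\sum_\nu\ell_\nu(z_\nu(\bp))+\frac\lambda d\,r(\bw).
\end{equation}
Let $\bA$ be the $n\times d$ matrix with rows $\ba^\nu/\sqrt d$. Minimising $\mathcal R/d$ is the same as minimising the non-random convex function $\Psi$ on the random subspace
\[
\cG\coloneqq\{\bp:\bs=\bA\bw\}.
\]
The first lemma allows us to replace $\cG$ by the cone $\{\Gamma\le0\}$, where
\begin{equation}
\Gamma(\bp)\coloneqq\big\|\bs-\|\bw\|\bzeta\big\|-\ip{\bxi}{\bw}.
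\end{equation}

\begin{lemma}[after \cite{Gor88,Sto,TOH}]\label{lem:mesh}
Let $T$ be a non-random compact set of points $\bp$.
\begin{enumerate}[label=(\roman*),noitemsep]
\item $\Prob(T\cap\cG\ne\emptyset)\le2\,\Prob(\Gamma\le0\text{ somewhere on }T)$.
\item If $T$ is convex, $\Prob(T\cap\cG=\emptyset)\le2\,\Prob(\Gamma\ge0\text{ everywhere on }T)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $(X_{ij})$ and $(Y_{ij})$ be independent finite Gaussian arrays with equal means. Suppose that $K_{ij,i'j'}\coloneqq\Cov(X_{ij},X_{i'j'})-\Cov(Y_{ij},Y_{i'j'})$ is non-negative, and is zero when $i=i'$. Gordon's inequality states that
\begin{equation}\label{eq:gordon}
\Prob\big(\min_i\max_jX_{ij}\le x\big)\le\Prob\big(\min_i\max_jY_{ij}\le x\big)\qquad\text{for all }x.
\end{equation}
To prove it, take a smooth non-increasing $\chi\colon\R\to[0,1]$ with compactly supported derivative, and let $F(Z)\coloneqq\prod_i\big(1-\prod_j\chi(Z_{ij})\big)$. Each factor is a non-negative, non-decreasing function of one row, so $\partial_{ij}\partial_{i'j'}F\ge0$ for $i\ne i'$. Along $Z^t\coloneqq\E X+\sqrt t\,(X-\E X)+\sqrt{1-t}\,(Y-\E Y)$, integration by parts gives
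\[
\frac{\mathrm d}{\mathrm dt}\E F(Z^t)=\frac12\sum K_{ij,i'j'}\,\E[\partial_{ij}\partial_{i'j'}F(Z^t)]\ge0.
\]
Letting $\chi$ tend to the indicator of $(-\infty,x]$ yields Eq.~\eqref{eq:gordon}. Stochastic order is preserved by almost sure limits, so finite nets extend the inequality to continuous processes on compact index sets.

We may assume $T\ne\emptyset$. For $\bp\in T$, for $\btheta\in\R^n$ with $\|\btheta\|=1$, and for an independent $\gamma\sim\mathcal N(0,1)$, set
\[
X\coloneqq\ip{\btheta}{\bs-\bA\bw}+\frac{\gamma\|\bw\|}{\sqrt d},\qquad
Y\coloneqq\ip{\btheta}{\bs-\|\bw\|\bzeta}-\ip{\bxi}{\bw},
\]
so that $\max_{\btheta}Y=\Gamma(\bp)$. The means agree, and
\[
K=\tfrac1d\big(1-\ip{\btheta}{\btheta'}\big)\big(\|\bw\|\|\bw'\|-\ip{\bw}{\bw'}\big)\ge0
\]
vanishes if $\bp=\bp'$ or $\btheta=\btheta'$. Either index can thus play the role of $i$.

If $T$ meets $\cG$ and $\gamma\le0$, then $\min_{\bp}\max_{\btheta}X\le0$, and Eq.~\eqref{eq:gordon} gives (i). If $T$ is convex and misses $\cG$, some $\btheta$ has positive product with every element of the compact convex set $\{\bs-\bA\bw:\bp\in T\}$. If also $\gamma\ge0$, then $\min_{\btheta}\max_{\bp}(-X)\le0$. The same event for $-Y$ implies $\Gamma\ge0$ on $T$, so Eq.~\eqref{eq:gordon} for $(-X,-Y)$ gives (ii).
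\end{proof}

\subsection{The candidate minimiser}\label{app:cand}

From the fixed point we build
\begin{equation}
u_\nu\coloneqq\sigma_\nu f_\nu,\qquad
\bs^0\coloneqq\sqrt q\,\bzeta+v\bu,\qquad
\bp^0\coloneqq(\bg,b,\bs^0),\qquad
\Psi^0\coloneqq\frac1d\sum_\nu\ell_\nu(h_\nu)+\frac\lambda d\,r(\bg).
\end{equation}
Since $h_\nu=b+m_\nu+\sigma_\nu s^0_\nu$, every point $\bp$ satisfies
\begin{equation}\label{eq:zh}
z_\nu(\bp)-h_\nu=(\beta-b)+(M_\nu(\bw)-m_\nu)+\sigma_\nu(s_\nu-s^0_\nu).
\end{equation}
By the strong law, $\|\bzeta\|$ and $\|\bs^0\|$ converge, and the second column of Eqs.~\eqref{eq:se} becomes
\begin{equation}\label{eq:lim1}
\frac1d\sum_{\nu:\,y^\nu=k}f_\nu\to\hat m_k,\qquad\|\bu\|^2\to\hat q,\qquad\ip{\bu}{\bzeta}\to-\hat v\sqrt q.
\end{equation}

The maps $\bxi\mapsto\bg$, $\zeta_\nu\mapsto u_\nu$ and $\zeta_\nu\mapsto h_\nu/\sqrt{1+\Delta_\nu}$ are Lipschitz with constants $\sqrt{\hat q}/\hat v$, $\sqrt q/v$ and $\sqrt q$, \emph{whatever the variances}. The norms $\|\bg\|$, $\|\bu\|$ and $\|\bh\|_\Delta\le C+\|\bs^0\|$ are bounded in probability, so each is at most $C(1+\|\bxi\|+\|\bzeta\|)$. It follows that $M_k(\bg)$, $\|\bg\|^2$, $\ip{\bxi}{\bg}$, $\phi_1(\bg)$ and $\phi_2(\bh)$ are pseudo-Lipschitz functions of $(\bxi,\bzeta)$ for the norm $\|\bxi\|+\|\bzeta\|$. By the Poincar\'e inequality, any such function has variance $O(1/d)$. Using the first column of Eqs.~\eqref{eq:se}, we obtain
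\begin{gather}
M_k(\bg)\toP m_k,\qquad\|\bg\|^2\toP q,\qquad\ip{\bxi}{\bg}\toP v\sqrt{\hat q},\label{eq:lim2}\\
\phi_1(\bg)-\E_{\bxi}[\phi_1(\bg)]\toP0,\qquad\phi_2(\bh)-\E_{\bzeta}[\phi_2(\bh)]\toP0.\label{eq:lim3}
\end{gather}
The $n$ minimum values in Eq.~\eqref{eq:h} and the one in Eq.~\eqref{eq:g} add up to $d$ times
\[
\Psi^0+\frac v2\|\bu\|^2+\frac{\hat v}2\|\bg\|^2-\sum_k\hat m_kM_k(\bg)-\sqrt{\hat q}\,\ip{\bxi}{\bg}.
\]
This quantity has differential $-\sqrt{\hat q}\,\ip{\bg}{\mathrm d\bxi}-\sqrt q\,\ip{\bu}{\mathrm d\bzeta}$, so it is pseudo-Lipschitz too. All its terms after the first converge to constants. Hence there are non-random numbers $\bar\Psi_d$ and $B$ such that
\begin{equation}\label{eq:lim4}
\Psi^0-\bar\Psi_d\toP0,\qquad\|\bp^0\|\toP B.
\end{equation}

These limits give $\Gamma(\bp^0)\to0$: the candidate lies asymptotically on the boundary of the cone. We can move it inside at little cost.

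\begin{lemma}\label{lem:inside}
There are non-random $\varepsilon_d\to0$ such that, w.h.p., $\Gamma<0$ somewhere on the compact convex set
\[
S\coloneqq\{\bp:\|\bp\|\le B+1,\ \Psi(\bp)\le\bar\Psi_d+\varepsilon_d\}.
\]
\end{lemma}

\begin{proof}
Let $\tilde s_\nu\coloneqq\sqrt q\,\zeta_\nu\mathbb I(|\zeta_\nu|\le\tau)$ if $\sigma_\nu\le\tau$, and $\tilde s_\nu\coloneqq s^0_\nu$ otherwise. By dominated convergence we can fix $\tau$ so large that $\lim_d\|\tilde{\bs}-\sqrt q\,\bzeta\|\le\frac12v\sqrt{\hat q}$. Put $\eta_k\coloneqq M_k(\bg)-m_k=o_{\mathrm P}(1)$. For a small fixed $\delta>0$, consider $\bp=(\bg,b,\bs)$ with
\[
s_\nu\coloneqq(1-\delta)s^0_\nu+\delta\tilde s_\nu-\frac{\eta_\nu}{\sigma_\nu}\mathbb I(\sigma_\nu>\tau).
\]
Then $\|\bp\|\le B+1$ w.h.p., and the triangle inequality gives
\[
\Gamma(\bp)\le(1-\delta)v\sqrt{\hat q}+\tfrac\delta2v\sqrt{\hat q}-v\sqrt{\hat q}+o_{\mathrm P}(1),
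\]
which is negative w.h.p.

It remains to bound $\Psi(\bp)$. If $\sigma_\nu>\tau$, then $z_\nu(\bp)=h_\nu$. Otherwise $z_\nu(\bp)=(1-\delta)h_\nu+\delta\tilde z_\nu$, where $\tilde z_\nu\coloneqq b+m_\nu+\eta_\nu/\delta+\sigma_\nu\tilde s_\nu$. On the event $|\eta_\pm|\le\delta$, these $\tilde z_\nu$ lie in a fixed interval. For the same indices, a tangent to $\ell_\nu$ at $b+m_\nu$ gives $\ell_\nu(h_\nu)\ge-C(1+|s^0_\nu|)$. By convexity, w.h.p.,
\[
\Psi(\bp)-\Psi^0\le\frac\delta d\sum_{\nu:\,\sigma_\nu\le\tau}\big[\ell_\nu(\tilde z_\nu)-\ell_\nu(h_\nu)\big]\le C\delta,
\]
with $C$ independent of $\delta$. By Eq.~\eqref{eq:lim4}, the claim holds with any fixed $\varepsilon>0$ in place of $\varepsilon_d$. It therefore holds for some sequence that tends to zero slowly enough.
\end{proof}

\subsection{The convexity inequality}\label{app:key}

Since $-f_\nu\in\partial\ell_\nu(h_\nu)$, every summand of
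\[
D(\bp)\coloneqq\frac1d\sum_\nu\big[\ell_\nu(z_\nu)-\ell_\nu(h_\nu)+f_\nu(z_\nu-h_\nu)\big],\qquad z_\nu=z_\nu(\bp),
\]
is non-negative.

\begin{lemma}\label{lem:rigid}
The supremum of $\|\bp-\bp^0\|+D(\bp)$ over $S\cap\{\Gamma\le0\}$ tends to zero in probability.
\end{lemma}

\begin{proof}
Passing to subsequences, we may assume that Eqs.~\eqref{eq:lim1}, \eqref{eq:lim2} and \eqref{eq:lim4} hold almost surely. Fix such an outcome and any sequence of points $\bp=(\bw,\beta,\bs)\in S$ with $\Gamma(\bp)\le0$. Both $\ip{\bu}{\bs^0}$ and $\ip{\sqrt{\hat q}\,\bxi-\hat v\bg}{\bg}$ tend to $\kappa\coloneqq v\hat q-\hat vq$. Eq.~\eqref{eq:zh} and $\hat m_++\hat m_-=0$ give
\begin{equation}\label{eq:loss}
\frac1d\sum_\nu\big[\ell_\nu(z_\nu)-\ell_\nu(h_\nu)\big]=D(\bp)-\sum_k\hat m_k(M_k(\bw)-m_k)-\ip{\bu}{\bs}+\kappa+o(1).
\end{equation}
By Eq.~\eqref{eq:g}, the vector $\sqrt d\sum_k\hat m_k\bmu_k+\sqrt{\hat q}\,\bxi-\hat v\bg$ is a subgradient of $\lambda r$ at $\bg$, so
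\begin{equation}\label{eq:reg}
\frac\lambda d\big[r(\bw)-r(\bg)\big]\ge\sum_k\hat m_k(M_k(\bw)-m_k)+\sqrt{\hat q}\,\ip{\bxi}{\bw}-\hat v\ip{\bg}{\bw}-\kappa+o(1).
\end{equation}
Write $\bs=\|\bw\|\bzeta+\be$. Then $\ip{\bxi}{\bw}=\|\be\|+|\Gamma(\bp)|$ and $\ip{\bu}{\bs}=\ip{\bu}{\be}-\hat v\|\bg\|\|\bw\|+o(1)$. Adding Eqs.~\eqref{eq:loss} and \eqref{eq:reg}, we find
\begin{equation}\label{eq:key}
\boxed{\ \Psi(\bp)-\Psi^0\ge D(\bp)+\hat v\big(\|\bg\|\|\bw\|-\ip{\bg}{\bw}\big)+\big(\|\bu\|\|\be\|-\ip{\bu}{\be}\big)+\sqrt{\hat q}\,|\Gamma(\bp)|+o(1).\ }
\end{equation}
The left side is at most $o(1)$ because $\bp\in S$. The four terms on the right are non-negative, so each tends to zero.

\emph{The last three terms fix the direction.} Let $t\coloneqq\|\bw\|/\|\bg\|$, which is bounded. Then
\[
\|\bw-t\bg\|^2=2t\big(\|\bg\|\|\bw\|-\ip{\bg}{\bw}\big)\to0.
\]
In the same way, $\be-(\|\be\|/\|\bu\|)\bu$ tends to zero in norm. Moreover $\|\be\|=\ip{\bxi}{\bw}+o(1)=tv\sqrt{\hat q}+o(1)$. Thus $\|\be-tv\bu\|\to0$, and so $\|\bs-t\bs^0\|\to0$.

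\emph{The first term fixes the scale and the bias.} Take any subsequence along which $(t,\beta)\to(\bar t,\bar\beta)$. We have
\[
z_\nu-(th_\nu+\beta-tb)=(M_\nu(\bw)-tm_\nu)+\sigma_\nu(s_\nu-ts^0_\nu).
\]
The empirical laws of the $\sigma_\nu$ are tight, so the right side exceeds any fixed threshold, in absolute value, for only a vanishing fraction of the indices. The empirical law of $(y^\nu,h_\nu,f_\nu,z_\nu)$ therefore converges weakly to the law of $(\pm1,h_\pm,f_\pm,\bar th_\pm+\bar\beta-\bar tb)$. The continuous non-negative function $|\ell_y(z)-\ell_y(h)+f(z-h)|$ has empirical mean $\frac dnD(\bp)\to0$, so it vanishes almost surely under the limit law. By strict convexity,
\[
\bar th_\pm+\bar\beta-\bar tb=h_\pm\qquad\text{almost surely}.
\]
Now $h_+$ is not almost surely constant: otherwise $f_+=(h_+-\omega_+)/(v\Delta)$ would be unbounded, while $-f_+$ lies in the bounded set $\partial\ell_+(h_+)$. Hence $\bar t=1$ and $\bar\beta=b$, which proves $\|\bp-\bp^0\|\to0$.
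\end{proof}

\subsection{Proof of Result~\ref{res:main}}\label{app:end}

Let $\phi$ be a sequence of non-random continuous functions of $\bp$, and $\bar\phi$ a sequence of non-random numbers. Lemma~\ref{lem:mesh}(i), applied to $T=\{\bp\in S:|\phi(\bp)-\bar\phi|\ge\delta\}$ for each $\delta>0$, shows that
\begin{equation}\label{eq:transfer}
\sup_{S\cap\{\Gamma\le0\}}|\phi-\bar\phi|\toP0\qquad\Longrightarrow\qquad\sup_{S\cap\cG}|\phi-\bar\phi|\toP0.
\end{equation}
Eq.~\eqref{eq:zh} gives $\|\bz(\bp)-\bh\|_\Delta\le C\|\bp-\bp^0\|+o_{\mathrm P}(1)$. By Lemma~\ref{lem:rigid} and Eqs.~\eqref{eq:lim3} and \eqref{eq:lim4}, the premise of Eq.~\eqref{eq:transfer} thus holds when $(\phi,\bar\phi)$ is any of
\[
\big(\|\bp\|,\,B\big),\qquad\big(\phi_1(\bw),\,\E_{\bxi}[\phi_1(\bg)]\big),\qquad\big(\phi_2(\bz(\bp)),\,\E_{\bzeta}[\phi_2(\bh)]\big),\qquad(\beta,\,b).
\]
Consider the convex set $\{\bp\in\cG:\Psi(\bp)\le\bar\Psi_d+\varepsilon_d\}$. By Lemmas~\ref{lem:mesh}(ii) and \ref{lem:inside}, w.h.p.\ it meets the ball $\|\bp\|\le B+1$. By the first pair, w.h.p.\ it misses the boundary of that ball. It then equals the non-empty compact set $S\cap\cG$. So $\Psi$ attains its minimum on $\cG$, and all the minimisers lie in $S\cap\cG$. The other three pairs give Result~\ref{res:main}.\qed

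\subsection{Training and test errors}

We prove Result~\ref{res:err}. If $\psi_\pm$ are bounded and Lipschitz, then $\frac1n\sum_\nu\psi_\nu(z_\nu)\mathbb I(\Delta_\nu\le\tau)$ is an admissible $\phi_2$. The omitted terms contribute at most $\sup|\psi_\pm|\,\Prob(\Delta>\tau)+o(1)$. Letting $\tau\to\infty$ gives the weak convergence, and the portmanteau theorem gives $\epsilon_t$.

By Lemma~\ref{lem:rigid}, the right side of Eq.~\eqref{eq:loss} tends to zero in probability, uniformly on $S\cap\{\Gamma\le0\}$. The strong law for $\ell_\nu(h_\nu)$ and Eq.~\eqref{eq:transfer} then give $\epsilon_\ell$.

Given the training set, the score of a new sample with label $k$ and variance $\Delta$ has law $\mathcal N(b^\star+M_k(\bw^\star),\Delta\|\bw^\star\|^2)$. By Result~\ref{res:main}, $(b^\star,M_k(\bw^\star),\|\bw^\star\|^2)\to(b,m_k,q)$ in probability. A non-degenerate Gaussian law is continuous in its parameters for the total variation distance, so dominated convergence in $\Delta$ gives $\epsilon_g$.\qed

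\subsection{Ridge regularisation}\label{app:ridge}

For the quadratic loss $f_k=(k-\omega_k)/(1+v\Delta)$, where $k=\pm1$. For the ridge regularisation $\bg$ is affine in $\bxi$, and the first column of Eqs.~\eqref{eq:se} reads
\[
v=\frac1{\lambda+\hat v},\qquad m=v\mathsf Q\hat m,\qquad q=v^2(\hat m^\intercal\mathsf Q\hat m+\hat q),\qquad\text{where }\mathsf Q_{kk'}\coloneqq\lim_d\bmu_k^\intercal\bmu_{k'}.
\]
The system can be solved in three stages. First, $\hat v=\alpha\E[\Delta/(1+v\Delta)]$, so
\[
\lambda v+\alpha\E\Big[\frac{v\Delta}{1+v\Delta}\Big]=1.
\]
This has a root $v>0$ if $\lambda>0$ or $\alpha>1$. Second, $(\hat m,b)$ must satisfy
\[
\frac{\hat m_k}{\alpha\rho_k\E[(1+v\Delta)^{-1}]}+v(\mathsf Q\hat m)_k+b=k,\qquad\hat m_++\hat m_-=0.
\]
The matrix acting on $\hat m$ is positive definite, so there is a unique solution. It has $\hat m\ne0$, since $b$ cannot equal both $1$ and $-1$. Third,
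\[
\hat q=\alpha\E_k[(k-m_k-b)^2]\,\E\Big[\frac{\Delta}{(1+v\Delta)^2}\Big]+\frac{q}{v^2}\cdot\alpha\E\Big[\Big(\frac{v\Delta}{1+v\Delta}\Big)^2\Big].
\]
The first term is positive because $\hat m\ne0$. The factor multiplying $q/v^2$ is less than $1$, by the equation for $v$. The two linear equations for $(q,\hat q)$ therefore have a positive solution.

\section{Note on the hypotheses}\label{app:note}

The following remarks are not used in the proofs.

\paragraph{Integrability}
Suppose that the losses are bounded below, say by $0$. Drop the label, and put $u=\sqrt\Delta f$. Comparing $h$ with $x=m+b$ in Eq.~\eqref{eq:h} gives
\[
\frac v2u^2+\ell(h)\le\frac{q\zeta^2}{2v}+\ell(m+b).
\]
If $\sqrt\Delta|\zeta|\le1$, then $\omega$ is bounded, and $|f|\le\max|\partial\ell(\omega)|\le C$ by monotonicity of $\partial\ell$. Otherwise $|f|\le|u\zeta|$. Thus $|f|+\Delta f^2+\ell(h)\le C(1+\zeta^2)$, uniformly in $\Delta$ and locally uniformly in the parameters. The expectations in Eqs.~\eqref{eq:se} and in $\epsilon_\ell$ impose no moment condition on $\varrho$.

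\paragraph{Solutions at finite $d$}
For the same losses, suppose that Eqs.~\eqref{eq:se} are solved at each $d$ without the limits, and that the solutions converge to a point with $q,v,\hat q>0$. This point is a fixed point in our sense. Indeed, the second column passes to the limit by dominated convergence, and so $\hat v>0$. For the first column, mark the finite-$d$ objects by primes. Monotonicity of $\partial r$ gives
\[
\hat v\|\bg-\bg'\|\le C\sum_k|\hat m_k-\hat m_k'|+\big|\sqrt{\hat q}-\sqrt{\hat q'}\big|\,\|\bxi\|+|\hat v-\hat v'|\,\|\bg'\|,
\]
whence $\E\|\bg-\bg'\|^2\to0$. Dominated convergence also gives $\E\|\bh-\bh'\|_\Delta^2\to0$. Either set of parameters may therefore be used in Result~\ref{res:main}.

\end{document}
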